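# Optimal Approximation Bounds for Structure-Preserving Operator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator networks built on finite element spaces satisfy error estimates of the usual finite element form, with an additional term $\epsilon$ due to the neural network. For Lipschitz operators, the known cost of this term is $\epsilon^{-n}\log(1/\epsilon)$ parameters, or $\epsilon^{-n/2}$ with very deep networks, where $n$ is the number of input degrees of freedom. We prove the same error estimate with $e^{O(n)}\sqrt{\log(1/\epsilon)}$ parameters, up to a polynomial factor in the output dimension. A single operator shows that both $e^{O(n)}$ and $\sqrt{\log(1/\epsilon)}$ are optimal for ReLU processors of any depth. We then determine the exponential factor to leading order. It is the square root of a packing number of the input set, at a scale fixed by a Jung constant of the output norms. When the error is measured in the full output norm, our upper and lower bounds agree up to polynomial factors.

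## 1 Introduction

Operator learning replaces repeated solves of a partial differential equation by a neural approximation of its solution operator $\mathcal G$. The structure-preserving operator networks (SPONs) of Bouziani & Boullé (2024) place a neural processor between a finite element (FE) encoder and decoder. Their approximation theorem states that, for Lipschitz $\mathcal G$, some SPON approximates $u=\mathcal G(f)$ with error at most

$$C\big(h_1^{k_1-s_1}\|f\|_{H^{k_1}}+h_2^{k_2-s_2}\|u\|_{H^{k_2}}\big)+\epsilon\tag{1}$$

in $H^{s_2}$, for all $f$ in the unit ball of $H^{k_1}$. Here $h_1,h_2$ are the mesh sizes. The proof uses $O(\epsilon^{-n}\log(1/\epsilon))$ parameters, where $n$ is the dimension of the input FE space, of order $h_1^{-d_1}$ on a quasi-uniform mesh in $d_1$ dimensions.

This count comes from approximating the discretized operator uniformly to accuracy $\epsilon$. The best possible count for that task is $\epsilon^{-n/2}$ (Yarotsky, 2018). However, (1) asks for less: a fixed *relative* accuracy at each of about $\log(1/\epsilon)$ input amplitudes. We determine the number of parameters that (1) itself requires.

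**Main contributions.**

1. We prove (1) with a parameter count that grows like $\sqrt{\log(1/\epsilon)}$ on every mesh, so the dimension disappears from the rate in $\epsilon$. We construct one operator for which this rate, and a prefactor exponential in $h_1^{-d_1}$, are necessary on all fine meshes (Theorem 1).
2. We identify the prefactor. For relative accuracy $\tau$ it is $M(\tau/J)^{1/2+o(1)}$, where $M$ is the packing number of the input ball and $J\in[1/2,1/\sqrt2]$ is a Jung constant (Theorem 2 and Corollary 1). The main tool is a compression result for Hilbert-valued maps whose constants do not depend on the dimension (Proposition 1).
3. We show that a network of the same size attains the FE convergence rate simultaneously for all lower input regularities (Corollary 2).

## 2 Background and Related Work

**ReLU approximation.** Bouziani & Boullé (2024) rely on Yarotsky (2017). The optimal uniform rates in fixed dimension are due to Yarotsky (2018) and Shen et al. (2022). Liu & Shen (2026) obtain matching parameter bounds at fixed depth for Hölder operators with fixed finite-dimensional factors. Applied to the processor, these results all give a power of $1/\epsilon$ proportional to $n$.

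**Complexity of operator learning.** For uniform accuracy $\tau$, Lanthaler & Stuart (2026) prove lower bounds exponential in a power of $1/\tau$. Lanthaler (2024) and Liu & Shen (2026) obtain lower bounds by prescribing independent values on separated inputs, as we also do. Upper bounds of the form $\exp(O(\tau^{-a}\log(1/\tau)))$ are known for functionals (Zhou et al., 2024). These estimates do not determine the constant in the exponent. Algebraic counts are possible with nonstandard activations or architectures (Schwab et al., 2023) and for particular equations (Zhang, 2026).

**Entropy at the optimal scale.** The classical upper and lower entropy bounds for Lipschitz classes involve the domain at different scales (Kolmogorov & Tikhomirov, 1959). For real-valued classes, Long (2001), Aiyer et al. (2026) and Alon et al. (2026) construct covers at the optimal scale, which corresponds to $J=1/2$ below. We need vector-valued covers, for which the scale changes, and their elements must be computable by small networks.

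**Techniques.** We use decision lists (Rivest, 1987), matrix scaling (Sinkhorn, 1964), and random partitions in the style of Calinescu et al. (2005). Minimax followed by sampling is a standard route to compression (Moran & Yehudayoff, 2016). The network combines minimum-norm recovery (Golomb & Weinberger, 1959), bit extraction (Bartlett et al., 1998; Yarotsky, 2018), and shifted copies of a quantizer (cf. Lu et al., 2021). The lower bound counts sign patterns as in Goldberg & Jerrum (1995).

## 3 Method

Let $\Omega_i\subset\mathbb R^{d_i}$, $i=1,2$, be bounded Lipschitz domains, and fix integers $0\le s_1<k_1$ and $0\le s_2\le k_2$. We write $\|\cdot\|_s$ for the $H^s$ norm and set

$$X=H^{s_1}(\Omega_1),\quad \mathcal U=\{f\in H^{k_1}(\Omega_1):\|f\|_{k_1}\le1\},\quad \mathcal V=H^{k_2}(\Omega_2),\quad Y=H^{s_2}(\Omega_2).$$

The target is a Lipschitz operator $\mathcal G:X\to\mathcal V$. We omit the case $s_1=k_1$, in which a constant network already satisfies (1).

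### 3.1 Structure-preserving operator network

**Finite element spaces.** Let $\mathcal U_h\subset X$ and $\mathcal V_h\subset\mathcal V$ be FE spaces from a countable family, with mesh sizes $h_1,h_2\le1$ and dimensions $n\le C_0h_1^{-d_1}$ and $m$. We assume linear maps $P_{\mathcal U}$ and $P_{\mathcal V}$ onto these spaces that satisfy the standard estimates

$$\|f-P_{\mathcal U}f\|_X\le C_0h_1^{k_1-s_1}\|f\|_{k_1},\qquad \|u-P_{\mathcal V}u\|_s\le C_0h_2^{k_2-s}\|u\|_{k_2}\quad(0\le s\le k_2).\tag{2}$$

Unless stated otherwise, constants $c,C>0$ depend only on the domains, the Sobolev indices and $C_0$.

**Encoder, processor and decoder.** A SPON is a map $\mathcal S_\theta=\mathcal D\circ\mathcal P_\theta\circ\mathcal E$. The encoder $\mathcal E:\mathcal U_h\to\mathbb R^n$ and decoder $\mathcal D:\mathbb R^m\to\mathcal V_h$ are the fixed linear isomorphisms given by the degrees of freedom. The processor $\mathcal P_\theta$ is a feedforward network on a directed acyclic graph. Each non-input node applies an affine map, followed by the identity or by $t\mapsto t_+=\max\{t,0\}$. The size $|\theta|$ is the number of nodes and edges, which is the number of weights and biases plus $n$. Depth and weights are unrestricted.

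### 3.2 A decision-list processor

For a finite set $\mathcal A\subset\mathcal V$, let $\operatorname{rad}_Y\mathcal A=\min_{y\in Y}\max_{a\in\mathcal A}\|a-y\|_Y$. The *Jung constant* of the pair $(\mathcal V,Y)$ is

$$J=\sup\{\operatorname{rad}_Y\mathcal A:\ \mathcal A\subset\mathcal V\text{ finite},\ \operatorname{diam}_{\mathcal V}\mathcal A\le1\}.$$

By Jung's theorem, a set of $p$ points of diameter at most one in a Hilbert space has radius at most $R_p=\sqrt{(p-1)/(2p)}$, with equality for a regular simplex. Hence $J\le1/\sqrt2$, with equality if $s_2=k_2$. A pair of constant functions gives $J\ge1/2$.

Let $\Xi$ be a finite graph in which every vertex is adjacent to itself, and write $x\sim z$ for adjacency. A set is independent if no two distinct elements of it are adjacent. A *decision list* is a sequence of entries $(z_i,y_i)\in\Xi\times Y$, with centers $z_i$ and labels $y_i$. Its value at $x$ is $y_i$ for the first $i$ with $z_i\sim x$, and zero if there is none.

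**Proposition 1** (Compression). *Let $0<\eta\le1/4$ and $0<\rho\le2$. Suppose that independent sets of $\Xi$ have at most $\alpha$ elements. Let $F:\Xi\to\mathcal V$ satisfy $\|F(x)\|_{\mathcal V}\le1$, and $\|F(x)-F(z)\|_{\mathcal V}\le\rho$ whenever $x\sim z$. Then there is a sum $g$ of at most $C_\eta\log(2|\Xi|)$ decision lists such that*

$$\max_{x\in\Xi}\|F(x)-g(x)\|_Y\le(J+\eta)\rho .$$

*Each list has at most $C_\eta\alpha$ entries, with labels of $Y$-norm at most $C_\eta$.*

Here and below, $C_\eta$ may also depend on $\eta$, and **it is polynomial in $1/\eta$ when $s_2=k_2$**. The proof is in Appendix A.

Our processor writes its input approximately as $2^{-j}\xi$, with $\xi$ on a fixed grid. It retrieves the decision lists for the amplitude $2^{-j}$ from a memory and evaluates them at $\xi$. All amplitudes share the evaluating circuit, and the memory grows like the square root of their number.

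### 3.3 Approximation error

Let $M(r)$ be the largest number of points of $\mathcal U$ with pairwise $X$-distances greater than $r$. The entropy estimate for Sobolev balls (Birman & Solomyak, 1967; Edmunds & Triebel, 1996) reads

$$cr^{-\gamma}\le\log M(r)\le Cr^{-\gamma}\quad(0<r\le1),\qquad \gamma=d_1/(k_1-s_1).\tag{3}$$

**Theorem 1** (Optimal approximation bound).

*(a) Let $\mathcal G:X\to\mathcal V$ be $L$-Lipschitz and $0<\epsilon<1$. There is a SPON of size*

$$|\theta|\le m^Ce^{Ch_1^{-d_1}}\sqrt{\log(e+L/\epsilon)}$$

*such that, for all $f\in\mathcal U$ and $0\le s\le k_2$, with $u=\mathcal G(f)$,*

$$\|u-\mathcal S_\theta(P_{\mathcal U}f)\|_s\le C_1\big(Lh_1^{k_1-s_1}\|f\|_{k_1}+h_2^{k_2-s}\|u\|_{k_2}\big)+\epsilon,\tag{4}$$

*where $C_1=(1+C_0)^2$.*

*(b) Let $k_2\ge1$. There is a $1$-Lipschitz operator $\mathcal G$ with the following property. For every $C_1>0$ there is $c>0$ such that, whenever $h_1,h_2\le c$ and $\epsilon$ is small enough (depending on the meshes), every SPON satisfying (4) with $L=1$ and $s=0$ has*

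$$|\theta|\ge e^{ch_1^{-d_1}}\sqrt{\log(1/\epsilon)}.$$

The two bounds have the same form as soon as $\log m=O(h_1^{-d_1})$. To find the constant in the exponent, we must also fix the constants in the error. We call $\mathcal G$ *normalized* if it is $1$-Lipschitz and $\mathcal G(0)=0$. We call a map $\mathcal S:\mathcal U_h\to\mathcal V_h$ *$(\tau,\epsilon)$-accurate* for $\mathcal G$ if

$$\|\mathcal G(f)-\mathcal S(P_{\mathcal U}f)\|_Y\le\operatorname{dist}_Y(\mathcal G(f),\mathcal V_h)+\tau\max\{\|f\|_{k_1},\epsilon\}\qquad(f\in\mathcal U).\tag{5}$$

No map into $\mathcal V_h$ can avoid the first term.

**Theorem 2** (Sharp threshold). *Let $0<r\le1$ and $0<\eta\le1/4$. Put $Q=C_\eta(2nm/r)^C$, and write $\ell=\log(e/\epsilon)$ for $0<\epsilon\le1$.*

*(a) Suppose that $\tau\ge(J+\eta)r+C_0h_1^{k_1-s_1}$. For every $\epsilon$, every normalized $\mathcal G$ has a $(\tau,\epsilon)$-accurate SPON with*

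$$|\theta|\le Q\big(\sqrt{M(r)\ell}+M(r)\big).$$

*This network depends on $\mathcal G$ only through a string of at most $QM(r)\ell$ bits.*

*(b) Suppose that $\tau\le(J-\eta)r$ and $M(r)\ge C_\eta$. Assume $h_2\le1/C_\eta$ if $s_2<k_2$, and $m\ge2/\eta$ if $s_2=k_2$. There is a normalized $\mathcal G$ such that, for all small $\epsilon$, every $(\tau,\epsilon)$-accurate SPON has*

$$|\theta|\ge\sqrt{M(r)\ell}\,/\,Q.$$

*Moreover, for every $\epsilon$, a family that contains a $(\tau,\epsilon)$-accurate map for each normalized operator has at least $e^{M(r)\ell/Q}$ members.*

Let $W(\tau,\epsilon)$ be the least size that suffices for (5) for all normalized operators.

**Corollary 1** (Exact exponent). *Let $\tau\to0$, with meshes depending on $\tau$ so that $h_1^{k_1-s_1}=o(\tau)$, $h_2\to0$, $m\to\infty$ and $n,m\le\tau^{-O(1)}$. Then*

$$\liminf_{\epsilon\to0}\frac{W(\tau,\epsilon)}{\sqrt{\log(1/\epsilon)}}\qquad\text{and}\qquad\limsup_{\epsilon\to0}\frac{W(\tau,\epsilon)}{\sqrt{\log(1/\epsilon)}}$$

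*are both $M(\tau/J)^{1/2+o(1)}$. If in addition $s_2=k_2$, $h_1^{k_1-s_1}\le\tau^{1+\gamma}$ and $m\ge\tau^{-\gamma}$, then both equal $M(\sqrt2\,\tau)^{1/2}$ up to a factor polynomial in $1/\tau$.*

The upper bounds are proved in Appendix B, the lower bounds in Appendix C, and the corollaries in Appendix D.

## 4 Consequences

### 4.1 Rough and large inputs

Theorem 1(a) extends to the noncompact set $\{\|f\|_X\le R\}$, and the network need not know the regularity of its input.

**Corollary 2.** *Suppose also that $P_{\mathcal U}$ is bounded on $X$ with norm at most $C_0$, and that $h_1^{k_1-s_1}\le1/3$. For every $L$-Lipschitz $\mathcal G$ and all $R,\epsilon>0$, there is a SPON of size at most $m^Ce^{Ch_1^{-d_1}}\sqrt{\log(e+LR/\epsilon)}$ such that*

$$\|u-\mathcal S_\theta(P_{\mathcal U}f)\|_s\le C\big(Lh_1^{k-s_1}\|f\|_k+h_2^{k_2-s}\|u\|_{k_2}\big)+\epsilon$$

*for all integers $s_1\le k\le k_1$ and $0\le s\le k_2$, and all $f\in H^k(\Omega_1)$ with $\|f\|_X\le R$.*

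### 4.2 Operators and functionals

Lower bounds for operators are usually deduced from scalar functionals, which give the packing scale $2\tau$. When $J>1/2$, this scale misses the true exponent. Indeed, (3) implies

$$\limsup_{\tau\to0}\frac{\log M(\tau/J)}{\log M(2\tau)}\ge(2J)^\gamma,$$

since iterating a smaller bound would give $\log M(r)=o(r^{-\gamma})$.

The case $J>1/2$ also occurs for $s_2<k_2$. Take $\mathcal V=H^1$ and $Y=L^2$ on a box whose first side is $(0,b)$. Let $e_1,e_2$ be the $H^1$-normalizations of $1$ and $\cos(\pi x_1/b)$. The vertices of a unit equilateral triangle in their span have $Y$-variance $(\|e_1\|_Y^2+\|e_2\|_Y^2)/6$. Thus $J^2\ge\frac16\big(1+\frac{b^2}{b^2+\pi^2}\big)$, which exceeds $1/4$ for $b>\pi$.

## 5 Conclusions

On a fixed mesh, the network term in the SPON error estimate costs $\Theta(\sqrt{\log(1/\epsilon)})$ parameters in the worst case. The exponential cost of operator learning lies in the prefactor, whose exponent is determined by the packing numbers of the inputs and the Jung constant of the outputs. Theorem 2(a) holds for any finite-dimensional subspace $\mathcal V_h\subset\mathcal V$, so homogeneous boundary conditions and other linear constraints built into that space remain exact.

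**Limitations.** As in the theorem of Bouziani & Boullé (2024), the processor is a general ReLU network and not a message-passing model. Our construction uses large, high-precision weights, and we do not address training. We do not know whether the additive term $M(r)$ in Theorem 2(a) is necessary. It matters only when $\ell<M(r)$, and it does not affect the bit count. Finally, the exponent is expressed through $\log M$, for which we give no closed form beyond (3).

# Appendix

## A Decision lists

We prove Proposition 1. We repeatedly use the fact that every vertex of a graph has a neighbor, possibly itself, in any maximal independent set.

### A.1 The case $s_2=k_2$

Here $Y=\mathcal V$ and $J=1/\sqrt2$. Let $N=\lceil25\alpha/\eta^2\rceil$. Call a list *admissible* if:

- it has at most $N+\alpha$ entries;
- every vertex is adjacent to one of its centers;
- every entry $(z,y)$ has $y\in\operatorname{span}F(\Xi)$ and $\|y-F(z)\|\le\rho/2$.

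An admissible list is within $3\rho/2$ of $F$ at every vertex. The convex hull $\mathcal C$ of the functions computed by admissible lists is a compact subset of a finite-dimensional space.

**A reversible walk.** Let $\mu$ be a strictly positive probability vector on $\Xi$, and let $E$ be the adjacency matrix, with unit diagonal. Since $a^\top Ea\ge|a|^2$ for $a>0$, the function $\frac12a^\top Ea-\sum_x\mu_x\log a_x$ attains its minimum on the open positive orthant. The minimizer satisfies $a_x(Ea)_x=\mu_x$, so $a^\top Ea=1$. The theorem of Motzkin & Straus (1965) states that $a^\top Ea\ge\|a\|_{\ell^1}^2/\alpha$ for all $a\ge0$. Hence $\|a\|_{\ell^1}^2\le\alpha$.

Define the Markov matrix $P_{xz}=E_{xz}a_z/(Ea)_x$. Since $\mu_xP_{xz}=a_xE_{xz}a_z$ is symmetric, $P$ is self-adjoint on $L^2(\mu;\mathcal V)$, with spectrum in $[-1,1]$. Moreover,

$$\langle F,(I-P)F\rangle_\mu=\tfrac12\sum_{x,z}\mu_xP_{xz}\|F(x)-F(z)\|^2\le\rho^2/2 .$$

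Set $y=(F+PF)/2$, so that $\|y(z)-F(z)\|\le\rho/2$. For $\lambda\in[-1,1]$,

$$\Big(1-\frac{\lambda+\lambda^2}{2}\Big)^2=(1-\lambda)\Big(1-\frac{\lambda^2(3+\lambda)}4\Big)\le1-\lambda .$$

The spectral theorem therefore gives

$$\|F-Py\|_\mu\le\rho/\sqrt2.\tag{6}$$

**A random list.** Draw $z_1,\dots,z_N$ independently with law $a/\|a\|_{\ell^1}$, and label them by $y(z_i)$. Append a fixed maximal independent set, labeled by the values of $F$. The resulting list $g$ is admissible.

One draw is adjacent to $x$ with probability $p_x=(Ea)_x/\|a\|_{\ell^1}$. No draw is adjacent to $x$ with probability $q_x=(1-p_x)^N\le1/(Np_x)$, and

$$\sum_x\mu_xq_x\le\|a\|_{\ell^1}^2/N\le\eta^2/25 .$$

Given that some draw is adjacent to $x$, the first such draw has law $P_{x\,\cdot}$. Thus $\mathbb Eg(x)=(1-q_x)Py(x)+q_xF(z)$ for a fixed neighbor $z$ of $x$. Since $\|Py(x)-F(z)\|\le5\rho/2$ and $q_x^2\le q_x$, we get $\|\mathbb Eg-Py\|_\mu\le\eta\rho/2$. Together with (6), this gives

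$$\min_{g\in\mathcal C}\|F-g\|_\mu\le(J+\eta/2)\rho .$$

**A uniform bound.** By continuity, the last inequality holds for all probability vectors $\mu$. The function $\|F-g\|_\mu^2$ is convex in $g$ and linear in $\mu$. The minimax theorem yields $\bar g\in\mathcal C$ with $\|F(x)-\bar g(x)\|\le(J+\eta/2)\rho$ for every $x$.

Write $\bar g$ as the mean of a random admissible list, and let $g$ be the average of $T=\lceil72\eta^{-2}\log(2|\Xi|)\rceil$ independent copies. For each $x$,

$$\mathbb E\|g(x)-\bar g(x)\|\le\frac{3\rho}{2\sqrt T}\le\frac{\eta\rho}4 .$$

Changing one copy changes this norm by at most $3\rho/T$. By McDiarmid's inequality, the norm exceeds $\eta\rho/2$ with probability at most $e^{-\eta^2T/72}\le1/(2|\Xi|)$. Some realization therefore has error at most $(J+\eta)\rho$ at all vertices. Dividing the labels by $T$ turns the average into a sum. ∎

### A.2 The case $s_2<k_2$

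Let $\beta=\eta/3$ and $\rho'=(1+\beta)\rho$. The embedding $\mathcal V\subset Y$ is compact. Hence there is a $\mathcal V$-orthogonal projection $\pi$, of finite rank $q\ge1$ depending on $\eta$, with $\|v-\pi v\|_Y\le\beta\|v\|_{\mathcal V}$. Identify its range isometrically with $\mathbb R^q$.

Let $w(x)$ be a point of $\Delta\mathbb Z^q$ nearest to $\pi F(x)$, where $\Delta=\beta\rho/\sqrt q$. Then $\|w(x)-\pi F(x)\|_{\mathcal V}\le\beta\rho/2$, and $\|w(x)-w(z)\|_{\mathcal V}\le\rho'$ for $x\sim z$.

**Colors.** Color $x$ by $w(x)/\Delta$ modulo $b=\lfloor4\rho'/\Delta\rfloor+1$. The number $b^q$ of colors depends only on $\eta$. If $\|w(z)-w(z')\|_{\mathcal V}\le2\rho'$, then the colors of $z$ and $z'$ determine $w(z)-w(z')$, because $2\rho'<b\Delta/2$.

Choose a maximal independent set within each color class. Let $Z$ be their union, ordered by color, so that $|Z|\le b^q\alpha$. Let $\Gamma(x)$ be the set of colors of the neighbors of $x$ in $Z$, and let $z_0=z_0(x)$ be the first such neighbor. Its color is $\min\Gamma(x)$. Therefore the sets

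$$D=\{w(z)-w(z_0):z\in Z,\ z\sim x\},\qquad D^*=\{d\in D:\|d-d'\|_{\mathcal V}\le\rho'\text{ for all }d'\in D\}$$

depend only on $\Gamma(x)$.

Some neighbor $z\in Z$ has the same color as $x$, and then $w(z)=w(x)$. It follows that $d=w(x)-w(z_0)$ belongs to $D^*$. The set $D^*$ has $\mathcal V$-diameter at most $\rho'$. Let $\Psi(\Gamma(x))$ be the center of its smallest enclosing ball in $Y$. Then $\|d-\Psi(\Gamma(x))\|_Y\le J\rho'$. Truncation and rounding give $\|F(x)-F(z_0)-d\|_Y\le2\beta\rho$. Consequently

$$g(x)=F(z_0(x))+\Psi(\Gamma(x))$$

satisfies $\|F(x)-g(x)\|_Y\le J\rho'+2\beta\rho\le(J+\eta)\rho$.

**Conversion to lists.** The first term of $g$ is a decision list on $Z$. Set $\Psi=0$ on color sets that do not occur, including $\emptyset$. Note that $\|\Psi\|_Y\le2\rho'$. Möbius inversion gives $\Psi(\Gamma)=\sum_I\psi_I\mathbf 1[\Gamma\cap I=\emptyset]$, where $I$ ranges over sets of colors and $\|\psi_I\|_Y\le C_\eta$. Since $\sum_I\psi_I=\Psi(\emptyset)=0$,

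$$\Psi(\Gamma(x))=-\sum_I\psi_I\,\mathbf 1[\Gamma(x)\cap I\ne\emptyset].$$

Each of these $2^{b^q}$ terms is a decision list. Its centers are the points of $Z$ with color in $I$, and all its labels are $-\psi_I$. ∎

## B Upper bounds

### B.1 Proof of Theorem 2(a)

We write $\mathrm{poly}$ for any quantity bounded by $C_\eta(2nm/r)^C$. Let $\delta$ be the largest power of two with $\delta\le\eta r/(32\sqrt n)$. Let $K\ge2$ be the least power of two with $2^{-K}\le\epsilon$, so that $K\le3\ell$. Let $\Pi$ be the $Y$-orthogonal projection onto $\mathcal V_h$.

**Step 1: input coordinates.** Choose an orthonormal basis $e_1,\dots,e_n$ of $(\ker P_{\mathcal U})^\perp\subset H^{k_1}$ that is also orthogonal in $X$. Put $a_i=\|e_i\|_X^2\le1$ and $\Lambda x=\sum_ix_ie_i$.

For $f\in\mathcal U$, the coordinates $x_i=\langle f,e_i\rangle_{k_1}$ are linear functions of $P_{\mathcal U}f$, so one linear layer computes them. We have $|x|\le\|f\|_{k_1}$. The residual $f-\Lambda x$ lies in $\ker P_{\mathcal U}$ and has $H^{k_1}$-norm at most $\|f\|_{k_1}$. Applying (2) to it gives $\|f-\Lambda x\|_X\le C_0h_1^{k_1-s_1}\|f\|_{k_1}$.

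The map $\phi=\mathcal G\circ\Lambda:\mathbb R^n\to\mathcal V$ is $1$-Lipschitz, with $\phi(0)=0$, and

$$\|\mathcal G(f)-\Pi\phi(x)\|_Y\le\operatorname{dist}_Y(\mathcal G(f),\mathcal V_h)+C_0h_1^{k_1-s_1}\|f\|_{k_1}.$$

It therefore suffices to construct a network $\Phi$ with

$$\|\Pi\phi(x)-\Phi(x)\|_Y\le(J+\eta)r\max\{|x|,\epsilon\}\qquad(|x|\le1).\tag{7}$$

We use $Y$-orthonormal coordinates on $\mathcal V_h$. A final linear layer converts them to degrees of freedom.

**Step 2: one table for each amplitude.** Let $\Xi=(\delta\mathbb Z^n\cap[-2,2)^n)\setminus\{0\}$ and $b_i=\delta\lfloor a_i/(\delta r^2)\rfloor$. Define

$$\xi\sim\zeta\quad\Longleftrightarrow\quad|\xi|=|\zeta|\ \text{ and }\ \sum_ib_i(\xi_i-\zeta_i)^2\le|\xi|^2 .$$

If $|\xi|=|\zeta|$ and $\xi\not\sim\zeta$, then $\Lambda\xi/|\xi|$ and $\Lambda\zeta/|\zeta|$ lie in $\mathcal U$ and are more than $r$ apart in $X$. There are at most $4n/\delta^2$ values of $|\xi|$, so we can take $\alpha=4n\delta^{-2}M(r)$. If $\xi\sim\zeta$, then

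$$\|\Lambda(\xi-\zeta)\|_X^2\le r^2\big(|\xi|^2+\delta|\xi-\zeta|^2\big)\le\rho^2|\xi|^2,\qquad\rho=(1+2\delta)r .$$

For $0\le j<K$, apply Proposition 1 with $\eta/2$ to $F_j(\xi)=2^j\phi(2^{-j}\xi)/|\xi|$. Since $\log|\Xi|\le n\log(4/\delta)$, we obtain $T\le\mathrm{poly}$ lists of length at most $\mathrm{poly}\cdot M(r)$. By appending entries with label zero, we may assume that $T$ and the lengths do not depend on $j$ or $\mathcal G$.

Multiply each label by the Euclidean norm of its center, and apply $\Pi$. Then round its coordinates to binary fixed-point numbers, with error at most $\delta/(T\sqrt m)$ each. Adjacent points have equal norms, so the sum $g_j$ of the new lists satisfies

$$\|\Pi\phi(2^{-j}\xi)-2^{-j}g_j(\xi)\|_Y\le2^{-j}\big((J+\eta/2)\rho|\xi|+\delta\big).\tag{8}$$

This also holds at $\xi=0$, where no entry matches and both terms on the left vanish.

The centers and labels form a table $\omega_j\in\{0,1\}^B$ with $B\le\mathrm{poly}\cdot M(r)$. We encode labels in two's complement, so that they are linear functions of their bits. An adjacency test consists of $O(n)$ arithmetic operations on integers with $O(\log(n/\delta))$ bits. Selecting the first matching entry of each list takes $O(B)$ further gates. Hence one Boolean circuit of size $\mathrm{poly}\cdot M(r)$, independent of $j$ and $\mathcal G$, maps $(\omega_j,\xi)$ to the bits of the $T$ list values.

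We implement Boolean gates by $1-a$ and $(a+b-1)_+$. These are exact on bits and preserve $[0,1]$. We also use the identity

$$(v+b-1)_+=vb\qquad\text{if }v,b\in[0,1]\text{ and either }b\in\{0,1\}\text{ or }v=0,\tag{9}$$

and the ramp $H_\kappa(t)=(t/\kappa)_+-(t/\kappa-1)_+$.

**Step 3: memory.** We construct a network of size $O(B+\sqrt{BK})$ that maps the binary digits of $j$ to $\omega_j$. Let $k$ be the largest power of two with $k\le\max\{1,\sqrt{K/B}\}$. Split the tables into $K/k$ consecutive groups. Store the bits $\beta_1,\dots,\beta_{kB}$ of each group in the single weight $\sum_i\beta_i4^{-i}$.

A circuit of size $O(K/k)$ computes the indicator vector of the group of $j$. A linear node then returns the corresponding weight $t$. Since $4t-\beta_1\in[0,1/3]$, we have $\beta_1=H_{1/2}(4t-1/2)$. Replacing $t$ by $4t-\beta_1$ and repeating extracts the whole group, with size $O(kB)$. A circuit of size $O(kB)$ selects $\omega_j$ from it. For arbitrary inputs in $[0,1]$, the outputs of this network remain in $[0,1]$.

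**Step 4: amplitude and grid point.** For $\|x'\|_\infty<2$, let $j$ be the largest integer in $[0,K-1]$ with $\|x'\|_\infty<2^{1-j}$. Let $\xi=\delta\lfloor2^jx'/\delta\rfloor\in\Xi\cup\{0\}$, with the floor taken coordinatewise. Put $\Delta=\delta2^{-K}$ and $\kappa=\Delta/(4n+4)$.

We compute $j$ by binary search. Start with $v=1$ and, for $i=\log_2K-1,\dots,0$, set

$$j_i=H_\kappa\big(2^{1-2^i}v-\|x'\|_\infty\big),\qquad v\leftarrow v-(1-2^{-2^i})(v+j_i-1)_+ .\tag{10}$$

Then compute $H_\kappa(x'_i-l\delta v)$ for $1\le i\le n$ and all integers $|l|\le2/\delta$. Finally, let $\chi(x')$ be the minimum of $H_\kappa(|t|-\kappa)$ over the arguments $t$ of all these ramps. Maxima, minima and absolute values are computed exactly by ReLU nodes, so the total size is $O(\log K+n/\delta)$. Two properties follow.

- If $\chi(x')>0$, every ramp returns the exact sign bit of its argument. By (9), the $j_i$ are then the binary digits of $j$, and $v=2^{-j}$. The remaining ramps give $\xi$ in unary, and a circuit of size $\mathrm{poly}$ converts it to binary.
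- If every coordinate of $x'$ is at distance at least $2\kappa$ from $\Delta\mathbb Z$, then $\chi(x')=1$. Indeed, by induction along (10), every threshold lies in $\Delta\mathbb Z$, so every argument has modulus at least $2\kappa$.

**Step 5: shifts.** For $|x|\le1$, run a separate copy of the networks of Steps 2–4 on each of the points

$$x^{(i)}=x+\tfrac{i\Delta}{n+1}(1,\dots,1),\qquad i=0,\dots,n .$$

Consecutive shifts differ by $4\kappa$, so each coordinate is at distance less than $2\kappa$ from $\Delta\mathbb Z$ for at most one $i$. Hence $\chi(x^{(i)})=1$ for some $i$. The weights

$$w_i=\max_{l\le i}\chi(x^{(l)})-\max_{l<i}\chi(x^{(l)}),\qquad\text{with }\max\emptyset=0,$$

are therefore nonnegative and sum to one. If $w_i>0$, then $\chi(x^{(i)})>0$, and copy $i$ computes the pair $(j^{(i)},\xi^{(i)})$ of $x^{(i)}$ and its list values exactly.

In copy $i$, apply the update of $v$ in (10) to $w_i$, using the digits already computed. Multiply the result by each output bit using (9), and take the linear combination that decodes and sums the labels. This gives $w_i2^{-j^{(i)}}g_{j^{(i)}}(\xi^{(i)})$ if $w_i>0$. It gives zero if $w_i=0$, because all digits and output bits lie in $[0,1]$. Let $\Phi(x)$ be the sum over the copies.

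The total size is $\mathrm{poly}\cdot(M(r)+\sqrt{M(r)K})$. Only the $KB$ stored bits depend on $\mathcal G$.

**Step 6: error.** Consider a copy with $w_i>0$, drop the superscripts, and put $\hat x=2^{-j}\xi$. Then

$$|x-\hat x|\le\sqrt n\,(\delta2^{-j}+\Delta)\le2\sqrt n\,\delta2^{-j}.$$

If $j<K-1$, then $|x|\ge2^{-j}-\Delta\ge2^{-j-1}$. If $j=K-1$, then $2^{-j}\le2\epsilon$. In both cases $2^{-j}\le2\max\{|x|,\epsilon\}$. By (8) and $(J+\eta/2)\rho\le2$,

$$\begin{aligned}
\|\Pi\phi(x)-2^{-j}g_j(\xi)\|_Y&\le(J+\eta/2)\rho|x|+3|x-\hat x|+\delta2^{-j}\\
&\le\big((J+\eta/2)r+16\sqrt n\,\delta\big)\max\{|x|,\epsilon\}\\
&\le(J+\eta)r\max\{|x|,\epsilon\}.
\end{aligned}$$

Since $\Phi(x)$ is a convex combination of these values, (7) follows. ∎

### B.2 Proof of Theorem 1(a)

We may assume $L>0$. Let $L'=(1+C_0)L$. By (2), the operator $P_{\mathcal V}(\mathcal G-\mathcal G(0))/L'$ is normalized, and it takes values in $\mathcal V_h$. Apply Theorem 2(a) to it with $s_2=k_2$, $\eta=1/4$, $r=h_1^{k_1-s_1}$, $\tau=(1+C_0)r$, and $\min\{1,\epsilon/(C_1L)\}$ in place of $\epsilon$. Multiply the output by $L'$ and add $P_{\mathcal V}\mathcal G(0)$ as a bias. The resulting SPON satisfies

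$$\|P_{\mathcal V}u-\mathcal S_\theta(P_{\mathcal U}f)\|_{k_2}\le C_1Lh_1^{k_1-s_1}\|f\|_{k_1}+\epsilon .$$

Adding the second estimate in (2) gives (4) for all $s$ at once. The size bound follows from $\log M(r)\le Ch_1^{-d_1}$ and $n\le C_0h_1^{-d_1}$. ∎

## C Lower bounds

### C.1 A random operator

Let $\mathcal A\subset\mathcal V$ have $p\ge2$ points and diameter at most one. By Jung's theorem we may translate it so that $\|a\|_{\mathcal V}\le R_p$ for all $a\in\mathcal A$.

For $0<r\le1$, take $M(r)$ points of $\mathcal U$ with pairwise $X$-distances greater than $r$. Let $Z(r)$ consist of those with $\|f\|_X>rR_{2p}$. Any $2p$ points satisfy $\sum_{i<j}\|f_i-f_j\|_X^2\le2p\sum_i\|f_i\|_X^2$, so fewer than $2p$ points are discarded. Thus $|Z(r)|\ge M(r)/2$ if $M(r)\ge4p$.

Given a sequence $r_1,r_2,\ldots\in(0,1]$, put $\lambda_1=1$ and $\lambda_{t+1}=\lambda_tr_t/(12p)$. Choose independent uniform labels $a_{t,f}\in\mathcal A$, and set

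$$\mathcal G(0)=0,\qquad\mathcal G(\lambda_tf)=\lambda_tr_t\,a_{t,f}\qquad(t\ge1,\ f\in Z(r_t)).$$

This map is $1$-Lipschitz. For two points with the same $t$, and for pairs containing $0$, this follows from the definition of $Z(r_t)$. For $t<t'$, put $\nu=\lambda_{t'}/\lambda_t\le r_t/(12p)$. Since $R_{2p}-R_p\ge1/(6p)$,

$$\|f-\nu f'\|_X\ge r_tR_{2p}-\nu\ge r_tR_p+\nu\ge\|r_ta_{t,f}-\nu r_{t'}a_{t',f'}\|_{\mathcal V}.$$

By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends with the same constant. We thus obtain a normalized operator on $X$.

We say that a map $\mathcal S$ *fits block $t$* if

$$\|\mathcal G(\lambda_tf)-\mathcal S(P_{\mathcal U}\lambda_tf)\|_Y<\lambda_tr_t\operatorname{rad}_Y\mathcal A\qquad\text{for all }f\in Z(r_t).$$

**Lemma 1.** *Fix the FE spaces and indices $t_1<t_2<\cdots$ with $r_{t_i}=r$, where $M(r)\ge4p$.*

*(i) A fixed map fits blocks $t_1,\dots,t_k$ with probability at most $e^{-kM(r)/(2p)}$.*

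*(ii) Almost surely, for all large $k$, every SPON that fits these blocks has $|\theta|\ge c\sqrt{kM(r)/p}$, where $c>0$ is an absolute constant.*

*Proof.* The blocks contain $N=k|Z(r)|\ge kM(r)/2$ inputs. At each input, record the element of $\mathcal A$ farthest in $Y$ from $\mathcal S(P_{\mathcal U}\lambda_tf)/(\lambda_tr)$, breaking ties in a fixed order. Call this vector in $\mathcal A^N$ the *pattern* of $\mathcal S$.

The farthest element is at distance at least $\operatorname{rad}_Y\mathcal A$. So if $\mathcal S$ fits the blocks, its pattern differs from the labels at all $N$ positions. For a fixed pattern, this has probability $(1-1/p)^N\le e^{-N/p}$. This proves (i).

We next count the patterns of SPONs of size at most $W$. There are at most $(2W)^{CW}$ architectures. Fix one of them. For each of the $N$ inputs and each of the at most $2^W$ on/off assignments to the ReLU nodes, all preactivations and outputs are polynomials of degree at most $W$ in at most $W$ weights. The same holds for the comparisons $\|v-a\|_Y^2-\|v-a'\|_Y^2$, which are affine in the rescaled output $v$.

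The signs of these at most $N2^W(W+p^2)$ polynomials determine the true activations, node by node, and then the pattern. By Warren's bound (Goldberg & Jerrum, 1995), $P\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(8eDP/W)^W$ sign vectors in $\{-,0,+\}^P$. The number of patterns is therefore at most $\exp(CW(W+\log(Np)))$.

For $W=\lfloor c\sqrt{N/p}\rfloor$, with $c$ small and $k$ large, this number is at most $e^{N/(2p)}$. Some SPON of size at most $W$ thus fits the blocks with probability at most $e^{-N/(2p)}$. This is summable in $k$, and the Borel–Cantelli lemma gives (ii). ∎

### C.2 Proof of Theorem 2(b)

We choose $\mathcal A$ so that $\operatorname{rad}_Y\mathcal A>J-\eta/2$ and $\operatorname{dist}_Y(a,\mathcal V_h)\le\eta/2$ for all $a\in\mathcal A$.

- If $s_2<k_2$, the definition of $J$ gives a set with the first property, independent of the meshes. The second property follows from (2) once $C_0h_2\le\eta/2$.
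- If $s_2=k_2$, we take a centered regular simplex in $\mathcal V_h$ with unit edges and $p=\lceil2/\eta\rceil\le m+1$ vertices.

In both cases we may assume $4p\le C_\eta$. Let $r_t=r$ for all $t$. The number of indices with $\lambda_t\ge\epsilon$ is

$$k=1+\Big\lfloor\frac{\log(1/\epsilon)}{\log(12p/r)}\Big\rfloor\ge\frac{\ell}{2\log(12p/r)} .$$

On these blocks, (5) bounds the error by $\lambda_tr(\eta/2+J-\eta)<\lambda_tr\operatorname{rad}_Y\mathcal A$. Every accurate map therefore fits blocks $1,\dots,k$. Lemma 1(ii) gives the size bound for almost every choice of labels. Lemma 1(i) and a union bound give the bound on the cardinality of a family. ∎

### C.3 Proof of Theorem 1(b)

Take $Y=L^2(\Omega_2)$ and $\mathcal A=\{\pm u_0/2\}$, where $u_0$ is a constant function of norm one. Then $p=2$ and $\operatorname{rad}_Y\mathcal A=1/2$.

To treat all meshes with one operator, we interleave the resolutions. Let $r_t=2^{-i(t)}$, where $2^{i(t)-1}$ is the largest power of two dividing $t$. Since $\sum_{t\le T}i(t)\le2T$, we have $\lambda_T\ge96^{-T}$. For $r=2^{-i}$, the $k$-th index with $r_t=r$ is $t_k=(2k-1)2^{i-1}\le k/r$.

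There are countably many FE spaces and values of $i$. We can therefore fix labels for which the conclusion of Lemma 1(ii) holds for all FE spaces and all $i$ with $M(2^{-i})\ge8$. This defines $\mathcal G$.

Given $C_1$, let the meshes be fine enough that $C_1h_2^{k_2}\le1/4$ and that the power of two $r$ defined by

$$8C_1h_1^{k_1-s_1}\le r<16C_1h_1^{k_1-s_1}$$

satisfies $r\le1/2$ and $M(r)\ge8$. On a block with $r_t=r$, the right-hand side of (4) is at most $\lambda_tr/4+\epsilon$. The network thus fits blocks $t_1,\dots,t_k$ whenever $\epsilon<96^{-k/r}r/4$. As $\log96<5$, this allows $k\ge(r/5)\log(1/\epsilon)$ for small $\epsilon$. Hence

$$|\theta|\ge c\sqrt{rM(r)\log(1/\epsilon)} .$$

By (3), $c\sqrt{rM(r)}\ge e^{c'h_1^{-d_1}}$ for small $h_1$, with $c'>0$ depending on $C_1$. ∎

## D Proofs of the corollaries

The embedding $H^{k_1}(\Omega_1)\subset X$ is compact. Hence $H^{k_1}(\Omega_1)$ has an orthonormal basis $(e_i)$ that is orthogonal in $X$, with $\sigma_i=\|e_i\|_X\le1$ decreasing to zero.

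### D.1 Proof of Corollary 1

We first show that a small change of scale has a small effect on $\log M$.

**Lemma 2.** *For $0<r\le1$ and $0<t\le1/10$,*

$$\log M(r)-\log M((1+t)r)\le C(1+tr^{-\gamma})\log(1/t).$$

*Proof.* Let $D$ be the number of indices with $\sigma_i>r/4$. Then $\mathcal U$ contains a $D$-dimensional $X$-ball of radius $r/4$. Comparing volumes gives $2^D\le M(r/8)$, so $D\le Cr^{-\gamma}$.

Write the coefficient vector of a point of $\mathcal U$ as $(y,z)$, with $y\in\mathbb R^D$ and $|y|^2+|z|^2\le1$. The $z$-parts of two points differ by at most $r/2$ in $X$. In a packing with $M(r)$ points, the $y$-parts therefore contribute more than $3r^2/4$ to each squared $X$-distance.

Let $b=\lfloor1/(5t)\rfloor\ge2$, and split the first $D$ coordinates into $b$ blocks of size at most $\lceil D/b\rceil$. The Euclidean unit ball of each block has a $1/(2\sqrt b)$-net with at most $(1+4\sqrt b)^{\lceil D/b\rceil}$ points. For each $y$, some block carries at least the fraction $1/b$ of $|y|^2$. A net point $v$ of that block then satisfies

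$$|y-v|^2\le(1-1/b)|y|^2+1/(4b).$$

At least $M(r)/\big(b(1+4\sqrt b)^{\lceil D/b\rceil}\big)$ points of the packing share the same $v$. Map them to $\big(\sqrt{b/(b-1)}\,(y-v),\,z\big)$. The images have squared $H^{k_1}$-norms at most $\frac{4b-3}{4b-4}$ and squared $X$-distances greater than $r^2\frac{4b-1}{4b-4}$. After rescaling into $\mathcal U$, their distances exceed $r\sqrt{(4b-1)/(4b-3)}\ge(1+t)r$. Taking logarithms gives the claim. ∎

Fix a small $\eta>0$, and put $r_-=\tau/(J+2\eta)$ and $r_+=\tau/(J-\eta)$. For small $\tau$, Theorem 2(a) applies with $r_-$ and Theorem 2(b) applies with $r_+$. Both limits in the corollary therefore lie between $M(r_+)^{1/2}/Q$ and $QM(r_-)^{1/2}$, where $Q\le C_\eta\tau^{-O(1)}$.

We have $r_-\le\tau/J\le r_+\le(1+12\eta)r_-$. By Lemma 2,

$$|\log M(r_\pm)-\log M(\tau/J)|\le C(1+\eta\tau^{-\gamma})\log(1/\eta).\tag{11}$$

Divide by $\log M(\tau/J)\ge c\tau^{-\gamma}$, let $\tau\to0$, and then let $\eta\to0$. This proves the first claim.

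For the second claim, take $\eta=(2+2C_0)\tau^\gamma$. For small $\tau$ we then have $C_0h_1^{k_1-s_1}\le\eta r_-$ and $m\ge2/\eta$. The constant $C_\eta$ is polynomial in $1/\tau$, so $M(r_+)\ge C_\eta$ and $Q\le\tau^{-O(1)}$. The right-hand side of (11) is $O(\log(1/\tau))$, which gives the claim. ∎

### D.2 Proof of Corollary 2

The proof of Theorem 2(a) uses three facts about the input norm: it is a Hilbert norm that dominates $\|\cdot\|_X$, it satisfies the first estimate in (2), and its unit ball has packing number at most $M(r)$. We apply that proof to a different norm.

Let $\beta=h_1^{k_1-s_1}$. For $f=\sum_if_ie_i\in X$, define

$$\|f\|_*^2=\sum_if_i^2\min\{1,\sigma_i/\beta\}^2 .$$

Then $\|f\|_X\le\|f\|_*\le\|f\|_X/\beta$. Splitting the sum at $\sigma_i=\beta$ gives $f=f'+f''$ with $\|f'\|_{k_1}\le\|f\|_*$ and $\|f''\|_X\le\beta\|f\|_*$. It follows that $\|f-P_{\mathcal U}f\|_X\le C\beta\|f\|_*$. It also follows that the unit ball of $\|\cdot\|_*$ has packing number at most $M(\beta)$ at scale $3\beta$.

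Repeat Appendix B.2 with this norm, with $r=3\beta$, and with the $L$-Lipschitz operator $f\mapsto(\beta/R)\,\mathcal G(Rf/\beta)$. Use $\min\{1,\epsilon/(CLR)\}$ in place of $\epsilon$ in Theorem 2(a). Undoing the dilation gives a SPON of the stated size such that

$$\|P_{\mathcal V}u-\mathcal S_\theta(P_{\mathcal U}f)\|_{k_2}\le CL\beta\|f\|_*+\epsilon\qquad(\|f\|_X\le R).$$

Finally, write $k=s_1+t(k_1-s_1)$ with $0\le t\le1$. We have $\min\{\beta,\sigma_i\}\le\beta^t\sigma_i^{1-t}$, and $H^k$ is the interpolation space $[H^{s_1},H^{k_1}]_t$ on a Lipschitz domain. Therefore

$$\beta\|f\|_*\le\beta^t\Big(\sum_if_i^2\sigma_i^{2(1-t)}\Big)^{1/2}\le Ch_1^{k-s_1}\|f\|_k .$$

Adding the second estimate in (2) completes the proof. ∎
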